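Claude

*Autonomous unpublished manuscript*

Classification: Statistics

# A Short Proof of the Corrected Limit Theorem for Nonparametric Regression to the Mean

## ABSTRACT

When a random vector is observed with additive error, its conditional mean given the observation can be estimated by a shift along a local sample mean. Müller, Abramson and Azari stated a central limit theorem for this estimator when the errors shrink as the sample grows. We give a short proof, based on one Taylor bound for the errors and one sum of bounded independent vectors. The rate conditions are the original ones, and the errors need only three moments. The original statement is false as written, and we prove it with four amendments. The bias and variance constants are corrected, the estimate of the error covariance is renormalized, the target density has a third derivative at the point of interest, and either this density is bounded or the error density obeys a polynomial tail bound. Examples show that none of the four can simply be omitted.

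## Introduction

Regression to the mean goes back to Galton (1). If the measurement errors are normal, the best predictor of the true value is obtained by moving the observation along the gradient of the logarithm of its density (2,3). Müller, Abramson and Azari (4) proposed to use this rule for small errors of unknown distribution, and to estimate the gradient by a local sample mean (5,6). Their main result, Theorem 4.1, asserts asymptotic normality of the resulting predictor.

The proof in (4) is the only one known to us. It first approximates the conditional mean by comparing the derivative of the error density with its Gaussian counterpart. It then establishes a limit theorem for the unobserved, uncontaminated sample, and compares the gradients of the two densities. Finally, it couples the two samples, bounding the effect of observations that cross the boundary of the window, separately for the numerator and the denominator of the local mean.

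We work with the observed sample throughout. A single Taylor bound yields the approximation to the conditional mean and shows that the two densities differ locally by $O(\sigma^2)$, where $\sigma$ is the size of the errors. The two conditions on $\sigma$ in (4) multiply to the one needed to neglect this difference. The coupling, the limit theorem for a second sample, and all derivatives of the error density and of the contaminated density are thereby eliminated. The argument is the same in every dimension, and its only outside tools are textbook facts.

The ingredients are familiar. Small-error expansions are developed in (7), and the one used here is close to Lemma A.1 of (8), which treats scalar variables under global smoothness conditions. Related expansions serve in (9) to recover a distribution rather than a conditional mean. Moment expansions for local means of error-free data appear in (6,10), and centering the local mean at its limit, as we do below, is already part of (4,6). Our contribution is the shorter route through these ingredients and the correction of the statement. Theorem 1 is the amended result; it assumes the original rates, a third derivative at one point, and a boundedness or tail condition. Results and equations quoted from (4) refer to its manuscript version, which we have not compared with the typeset article.

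## The Prediction Problem

We observe $\tilde X_i=X_i+\delta_i\in\mathbb R^p$, $i=1,\dots,n$. The $X_i$ are independent and identically distributed (i.i.d.) with a fixed probability density function (pdf) $f$. For each $n$, the errors $\delta_i$ are i.i.d. and independent of the $X_i$. The observations have pdf $g(x)=Ef(x-\delta)$, and the regression-to-the-mean function is given by Bayes' formula,

$$E(X|\tilde X=x_0)=x_0-\frac{E\{\delta f(x_0-\delta)\}}{Ef(x_0-\delta)}. \tag{1}$$

When $\delta$ has a pdf $f_\delta$, this is Eq. 1 of (4). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $K$ for constants not depending on $n$. Limits are taken as $n\to\infty$.

## The Case of Small Errors

Our assumptions on the distributions are as follows.

(A1) $E\delta=0$, $\operatorname{cov}(\delta)=V=\sigma^2V_0$ and $E|\delta|^3=O(\sigma^3)$, where $V_0$ is a fixed positive definite matrix and $\sigma=\sigma_n\to0$.

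(A2) $f_0=f(x_0)>0$, and $f$ is twice continuously differentiable near $x_0$ and three times differentiable at $x_0$.

(A3) Either $f$ is bounded, or $\delta$ has a pdf with $\sup_h|h|^{p+3}f_\delta(h)=O(\sigma^3)$.

The model $f_\delta(h)=(\det V)^{-1/2}\psi(V^{-1/2}h)$ of (4) satisfies (A1), and we need no smoothness of $\psi$. In that model the second alternative in (A3) says that $|z|^{p+3}\psi(z)$ is bounded. The third derivative in (A2) is implicit in the bias formula of (4), and (A3) justifies Taylor expansion under the integral sign, which is carried out there without such a condition.

Put $s=\nabla f(x_0)/f_0$. We show that under (A1)-(A3), for some $r>0$,

$$\sup_{|x-x_0|\le r}|g(x)-f(x)|=O(\sigma^2),\qquad E(X|\tilde X=x_0)=x_0+Vs+O(\sigma^3). \tag{2}$$

Choose $r$ so that $f$ is twice continuously differentiable on a neighborhood of the closed ball of radius $2r$ about $x_0$. For $|x-x_0|\le r$ and all $h$,

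$$|f(x-h)-f(x)+h'\nabla f(x)|\le K|h|^2+f(x-h)\,1(|h|>r). \tag{3}$$

For $|h|\le r$ this is Taylor's theorem, and for $|h|>r$ it holds because $f(x)+|h||\nabla f(x)|\le K|h|^2$.

For $k=0,1$, the quantity $E\{|\delta|^kf(x-\delta)1(|\delta|>r)\}$ is at most $r^{k-3}E|\delta|^3\sup f$. If $f_\delta$ exists, it is also at most $\sup_{|h|>r}|h|^kf_\delta(h)$, since $f$ integrates to one. Under either alternative of (A3) it is therefore $O(\sigma^3)$, uniformly in $x$.

Now set $h=\delta$ in Eq. 3. Taking expectations gives the first part of Eq. 2, as $E\delta=0$. Multiplying by $\delta$ before taking expectations gives

$$-E\{\delta f(x_0-\delta)\}=V\nabla f(x_0)+O(\sigma^3).$$

Division by $g(x_0)=f_0+O(\sigma^2)$ in Eq. 1 gives the second part.

## Local Sample Means and the Limit Theorem

For a window width $\gamma=\gamma_n>0$, let $Q=[-1,1]^p$, $U_i=(\tilde X_i-x_0)/\gamma$ and $N=\sum_{i=1}^n1_Q(U_i)$. The local sample mean and the predictor of (4) are

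$$\hat\mu=\frac1{\gamma N}\sum_{i=1}^nU_i1_Q(U_i),\qquad \hat E(X|\tilde X=x_0)=x_0+3\hat V\hat\mu, \tag{4}$$

where $\hat V$ estimates $V$. We set $\hat\mu=0$ if $N=0$ and $\hat V^{-1}=0$ if $\hat V$ is singular. The proof shows that both events have probability tending to zero.

The matrix $V$ is estimated from repeated measurements. Subject $i$ has $m_i\ge2$ readings $X_i+e_{ik}$, with i.i.d. errors $e_{ik}$ independent of the $X_i$, and $\tilde X_i$ is the mean of the first $m$ readings, $1\le m\le\min_i m_i$. This covers both single readings and averages, and $m$ and the $m_i$ may depend on $n$. Then $\operatorname{cov}(e_{ik})=mV$. With $C_i$ the sample covariance matrix of the readings of subject $i$, formed with divisor $m_i-1$, let

$$\hat V=\frac1{nm}\sum_{i=1}^nC_i. \tag{5}$$

When using Eq. 5 we require $E|e_{ik}|^3=O\{(m\sigma^2)^{3/2}\}$. Jensen's inequality gives $E|e_{ik}|^3\le m^3E|\delta|^3$, so this follows from (A1) if $m$ is bounded. It also follows if the law of $e_{ik}$ is fixed and $m\to\infty$, for then $m\sigma^2$ is constant.

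With $\rho=(n\gamma^{p+2})^{1/2}$, the rate conditions of (4) read as follows.

(A4) $\gamma\to0$, $\rho\to\infty$, and $\rho\gamma^2\to\lambda$ for some finite $\lambda\ge0$.

(A5) $\rho\sigma\to0$ and $\sigma/\gamma\to0$.

**Theorem 1** *Assume (A1)-(A5). Let $\hat V$ be the estimate in Eq. 5, under the replication model above, or any other estimate satisfying*

$$\rho\,\sigma^{-2}(\hat V-V)\xrightarrow{p}0. \tag{6}$$

*Then*

$$(n\gamma^{p+2})^{1/2}\,\hat V^{-1}\{\hat E(X|\tilde X=x_0)-E(X|\tilde X=x_0)\}\to\mathcal N(\lambda B,\Sigma)\quad\text{in distribution}, \tag{7}$$

*where $B=(\beta_1,\dots,\beta_p)'$ and, with $D_j=\partial/\partial x_j$ and all derivatives taken at $x_0$,*

$$\beta_j=\frac1{f_0}\Big\{\frac1{10}D_j^3f+\frac16\sum_{l\ne j}D_jD_l^2f-\frac16\,\frac{D_jf}{f_0}\sum_{l=1}^pD_l^2f\Big\},\qquad \Sigma=\frac{3}{2^pf_0}\,I. \tag{8}$$

In Eq. 24 of (4) the leading factor $1/f_0$ is absent and the last coefficient is $1/2$ instead of $1/6$. In Eq. 25 of (4), $f_0$ multiplies the variance instead of dividing it.

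## Examples for the Amendments

These examples are not used in the proof. In each, $p=1$, $x_0=0$, $V_0=1$ and $\sigma=1/n$. Unless stated otherwise, the errors are normal and $\gamma=n^{-1/7}$, so that $\lambda=1$.

*The constants.* Let $f$ be a smooth bounded pdf equal to $e^x/2$ near $0$. Theorem 1 gives the limit $\mathcal N(-1/15,\,3)$, whereas the formulas of (4) give $\mathcal N(-1/5,\,3/4)$. The constants can be checked directly in the absence of errors. The $U_i$ falling in $Q$ then have pdf proportional to $e^{\gamma u}$, so that given $N\ge1$,

$$E(3\hat\mu\,|\,N)=\frac3\gamma\Big(\coth\gamma-\frac1\gamma\Big)=1-\frac{\gamma^2}{15}+O(\gamma^4),\qquad \operatorname{var}(3\hat\mu\,|\,N)\sim\frac3{N\gamma^2},$$

while $N/(n\gamma)\xrightarrow{p}1$.

*The covariance estimate.* Eq. 20 of (4), with its sum over subjects restored, averages within-subject covariances formed with divisor $m_i$. It agrees with Eq. 5 if $m=m_i=2$, but equals half of it if $m=1$ and $m_i=2$. In the latter design, with $f$ as above, Eq. A.5 below shows that the statistic in Eq. 7 equals $-\rho\{1+o_p(1)\}$ and hence diverges.

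*The third derivative.* Two derivatives do not suffice even if $\lambda=0$. Let $f$ be bounded and equal to $\{1+\operatorname{sgn}(x)|x|^{5/2}\}/2$ near $0$, and take $\gamma=n^{-1/6}$. The proof in the Appendix applies with $\tfrac23\gamma^{5/2}$ as the right side of Eq. A.3. Since $\rho\gamma^{3/2}=1$, the limit is $\mathcal N(2/3,\,3)$, which is not centered.

*The tail condition.* For $k\ge2$, let $b_k$ be a smooth pdf supported in $[k,k+1]$ with $\int b_k^2\ge8^k$. Put $f=\tfrac12f^*+\sum_{k\ge2}2^{-k}b_k$, where $f^*$ is a smooth pdf supported in $[-1,1]$ with $f^*(0)>0$. Let $\psi$ be a mixture of the pdfs $k^{-1}b_k(-z/k)$, with weights $\epsilon2^{-k}$, and of one normal pdf. For small $\epsilon>0$ the latter can be chosen to give $\psi$ mean $0$ and variance $1$. Both $f$ and $\psi$ are smooth, and all assumptions except (A3) hold.

Here $f_\delta(-y)=n\psi(-ny)\ge\epsilon2^{-n}b_n(y)$, so $\int_1^\infty f_\delta(-y)f(y)\,dy\ge\epsilon2^n$, while the integral over $[-1,1]$ stays bounded. Thus $E(X|\tilde X=0)$, whenever it is defined, is at least $1-o(1)$. But with $\hat V=V$ we have $|\hat E(X|\tilde X=0)|\le3\sigma^2/\gamma\to0$, so Eq. 7 fails.

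## Concluding Remarks

Under (A1)-(A5), the errors affect the local mean only through a perturbation of the density of order $\sigma^2$. Its contribution to the standardized bias is $O(\rho\sigma^2/\gamma)$, the product of the two quantities in (A5), and there is no need to track individual observations across the boundary of the window.

The corrected constants matter for the plug-in choice of $\gamma$ suggested in (4). In particular, the asymptotic variance is largest where the data are sparse. Our result concerns a fixed point and a nonrandom window; uniformity in $x_0$ and data-dependent windows are not treated here.

## Appendix: Proof of Theorem 1

The main step is a limit theorem for the local mean of the observed data.

**Theorem A.1** *Under (A1)-(A5), $\rho(3\hat\mu-s)\to\mathcal N(\lambda B,\Sigma)$ in distribution.*

*Proof.* Put $\kappa=n(2\gamma)^pf_0=2^pf_0\,\rho^2/\gamma^2$, so that $\kappa\to\infty$. If $N>0$, Eq. 4 gives

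$$\rho(3\hat\mu-s)=\frac\kappa N\sum_{i=1}^nZ_i,\qquad Z_i=\frac{\rho}{\gamma\kappa}\,(3U_i-\gamma s)\,1_Q(U_i). \tag{A.1}$$

The $Z_i$ are i.i.d., and $|Z_i|\le K\kappa^{-1/2}\to0$.

Let $W$ be uniformly distributed on $Q$. Since $U_1$ has pdf $\gamma^pg(x_0+\gamma u)$, the first part of Eq. 2 shows that for functions $\phi=\phi_n$ uniformly bounded on $Q$,

$$\frac n\kappa\,E\{\phi(U_1)1_Q(U_1)\}=\frac1{f_0}E\{\phi(W)f(x_0+\gamma W)\}+O(\sigma^2)=E\phi(W)+o(1). \tag{A.2}$$

We apply this formula three times.

First, $\phi=1$ gives $EN/\kappa\to1$. As $N$ is binomial, $\operatorname{var}(N/\kappa)\le EN/\kappa^2\to0$, and so $N/\kappa\xrightarrow{p}1$.

Second, $\phi(u)=(3u-\gamma s)(3u-\gamma s)'$ and $EWW'=I/3$ give

$$nEZ_1Z_1'=\frac{\rho^2}{\gamma^2\kappa}\{3I+o(1)\}\to\Sigma.$$

Third, take $\phi(u)=3u-\gamma s$, and expand $f$ to third order at $x_0$. Monomials in $W$ with an odd exponent have mean zero, while $EW_j^2=1/3$, $EW_j^4=1/5$ and $EW_j^2W_l^2=1/9$ for $l\ne j$. Hence

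$$\begin{aligned}
E\{3W_jf(x_0+\gamma W)\}&=\gamma D_jf+\gamma^3\Big(\frac1{10}D_j^3f+\frac16\sum_{l\ne j}D_jD_l^2f\Big)+o(\gamma^3),\\
E\{\gamma s_jf(x_0+\gamma W)\}&=\gamma D_jf+\frac{\gamma^3}6\,s_j\sum_{l=1}^pD_l^2f+o(\gamma^3).
\end{aligned}$$

Subtracting, we obtain

$$f_0^{-1}E\{(3W-\gamma s)f(x_0+\gamma W)\}=\gamma^3B+o(\gamma^3), \tag{A.3}$$

and therefore, by Eq. A.2, (A4) and (A5),

$$nEZ_1=\rho\gamma^2\{B+o(1)\}+O\Big(\rho\sigma\cdot\frac\sigma\gamma\Big)\to\lambda B. \tag{A.4}$$

Since $nE|Z_1|^3\le K\kappa^{-1/2}\,nE|Z_1|^2\to0$, for each $t\in\mathbb R^p$ we have

$$E\exp\Big(\mathrm it'\sum_{i=1}^nZ_i\Big)=\Big\{1+\frac{\mathrm i\lambda t'B-t'\Sigma t/2+o(1)}n\Big\}^n\to\exp(\mathrm i\lambda t'B-t'\Sigma t/2).$$

Thus $\sum_iZ_i\to\mathcal N(\lambda B,\Sigma)$ in distribution, and Slutsky's theorem applied to Eq. A.1 gives the result. ∎

**Proof of Theorem 1.** By Eq. 4 and the second part of Eq. 2, when $\hat V$ is invertible the statistic in Eq. 7 equals

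$$\rho(3\hat\mu-s)+\sigma^2\hat V^{-1}\{\rho\sigma^{-2}(\hat V-V)s+O(\rho\sigma)\}. \tag{A.5}$$

Under Eq. 6, $\hat V/\sigma^2\xrightarrow{p}V_0$, and the expression in braces tends to zero in probability by (A5). Theorem A.1 then gives Eq. 7.

It remains to verify Eq. 6 for the estimate in Eq. 5, a step for which the consistency invoked in (4) is not enough. The matrix $\hat V/\sigma^2$ is the average of the independent matrices $Y_i=C_i/(m\sigma^2)$, each with mean $V_0$. Since

$$\|C_i\|\le\operatorname{trace}(C_i)\le\frac2{m_i}\sum_{k=1}^{m_i}|e_{ik}|^2,$$

Jensen's inequality gives $E\|Y_i\|^{3/2}\le K$. We use a standard truncation; see (11) for a general inequality of this type. Split $Y_i$ according to whether $\|Y_i\|\le n^{2/3}$. The first part has second moment at most $Kn^{1/3}$, and the second part has expected norm at most $Kn^{-1/3}$. Centering both parts yields

$$E\|\hat V/\sigma^2-V_0\|\le(Kn^{1/3}/n)^{1/2}+2Kn^{-1/3}=O(n^{-1/3}).$$

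Finally, $\rho^{p+6}=n^2(\rho\gamma^2)^{p+2}=O(n^2)$ by (A4). Hence $\rho=O(n^{2/7})=o(n^{1/3})$, and Eq. 6 follows. ∎

---

1. Galton, F. (1886) *J. Anthropological Institute* **15**, 246-263.
2. Robbins, H. (1956) *Proc. Third Berkeley Symposium on Mathematical Statistics and Probability* **1**, 157-163.
3. Das, P. & Mulder, P.G.H. (1983) *Statistica Neerlandica* **37**, 15-20.
4. Müller, H.G., Abramson, I. & Azari, R. (2003) *Proc. Natl. Acad. Sci. USA* **100**, 9715-9720.
5. Fukunaga, K. & Hostetler, L.D. (1975) *IEEE Trans. Information Theory* **21**, 32-40.
6. Müller, H.G. & Yan, X. (2001) *J. Multivariate Analysis* **76**, 90-109.
7. Chesher, A. (1991) *Biometrika* **78**, 451-462.
8. Evdokimov, K.S. & Zeleneev, A. (2024) *Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables.* arXiv:2403.11309.
9. Liang, T. (2025) *Distributional Shrinkage I: Universal Denoiser Beyond Tweedie's Formula.* arXiv:2511.09500.
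10. Strähl, C., Ziegel, J.F. & Dümbgen, L. (2020) *Local Estimation of a Multivariate Density and its Derivatives.* arXiv:1812.09322.
11. von Bahr, B. & Esseen, C.G. (1965) *Annals of Mathematical Statistics* **36**, 299-303.
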